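\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{boxedminipage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\alpha_*}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbf{E}}

\begin{document}

\title{The Approximation Threshold for Metric Facility Location on a Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how well metric facility location with arbitrary opening costs can be approximated in $n^{o(1)}$ rounds of the broadcast congested clique. The answer is the Guha--Khuller constant $\as=1.463\ldots$, which is also the threshold of NP-hardness, although the nodes have unlimited computational power. For every fixed $\eps>0$ there is a $c>0$ such that a randomized $(\as-\eps)$-approximation needs $n^{c}$ rounds, whereas an $(\as+\eps)$-approximation takes $O(\log^3 n)$ rounds. We also show that, for some constant $\eps_0>0$, a $(1+\eps_0)$-approximation needs $n/\poly(\log n)$ rounds, nearly as many as broadcasting the whole metric. Both lower bounds are unconditional and use only the distances $1$, $2$ and $3$. They are bounds on total communication, so the first also shows that no semi-streaming algorithm with $n^{o(1)}$ passes over the distances achieves a constant ratio below $\as$.
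\end{abstract}

\section{Introduction}

In the \textit{congested clique}, $n$ nodes communicate in synchronous rounds, and in each round every node may send $O(\log n)$ bits to every other node. In the \textit{broadcast congested clique}, a node must send the same message to everyone. Local computation is free in both models. A problem is therefore hard only if solving it requires moving a lot of information, and NP-hardness by itself implies nothing.

We study \textit{metric facility location} (MFL) in this setting. The nodes are the points of a metric space, and each node knows its opening cost and its distances to all other nodes. Gehweiler et al.~\cite{GLS} gave a constant-round $O(1)$-approximation for equal opening costs. For arbitrary costs, Berns et al.~\cite{BHP} reduced $O(1)$-approximation to the computation of a ruling set. Hegeman, Pemmaraju and Sardeshmukh~\cite{HPS}, whose paper is our starting point, obtained $O(\log\log\log n)$ rounds on the congested clique in this way, and $O(1)$ rounds in doubling metrics. The ruling set algorithm of Cambus et al.~\cite{CKPU} gives $O(1)$ rounds in every metric. The approximation factor of this approach is a large constant. Smaller factors have been obtained in the bipartite version of the model: $7$ in $O(\log n)$ rounds~\cite{PP} and $1.861+\eps$ in $\tilde O(n^{3/4})$ rounds~\cite{Briest}.

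This leaves the question of how good a solution a fast algorithm can find. The sequential version was recently settled. Let $\as=1.463\ldots$ be the solution of
\[
\as=1+2e^{-\as}.
\]
Guha and Khuller~\cite{GK} proved that beating $\as$ is computationally hard. A recent $k$-median algorithm~\cite{OpenAI} implies the ratio $\as+\eps$ in polynomial time, and Hajiaghayi et al.~\cite{HMM} attain $\as$ itself. There is no evident reason for this constant to matter when computation is free. The hard instances of Guha and Khuller encode maximum coverage with equal costs, and that problem has sketches of size $\tilde O(n)$ from which a $(1-\eps)$-approximation can be recovered by exhaustive search~\cite{BEM,MV}. One might thus expect a fast distributed approximation scheme for MFL. We show that the broadcast model has none, and that the barrier is exactly $\as$.

\subsection{Main Results}

All results concern randomized algorithms for MFL with arbitrary opening costs, with input numbers of $O(\log n)$ bits.

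\begin{itemize}
\item Our main result is that for every $\eps>0$ there is a $c>0$ such that an $(\as-\eps)$-approximation requires $\Omega(n^{1+c})$ bits of communication, and hence $n^{\Omega(1)}$ rounds of the broadcast congested clique (Theorem~\ref{thm:main}).

\item For some absolute constant $\eps_0>0$, a $(1+\eps_0)$-approximation requires $n^2/\poly(\log n)$ bits, and hence $n/\poly(\log n)$ broadcast rounds (Theorem~\ref{thm:quadratic}). An exact solution takes $O(n)$ rounds.

\item The constant in the main result is best possible. For every fixed $\eps>0$, an $(\as+\eps)$-approximation can be computed with high probability in $O(\log^3 n)$ broadcast rounds, with polynomial local computation (Theorem~\ref{thm:upper}).
\end{itemize}

The two communication bounds also apply to the product of passes and space of a streaming algorithm. Up to a logarithmic factor, they apply to the number of messages plus rounds in the ordinary congested clique. We do not bound the number of rounds alone in that model, where strong lower bounds would imply new circuit lower bounds~\cite{DKO}. Our construction also shows that the coverage sketches above cannot be extended to sets with costs: beating $1-1/e$ for \textit{budgeted} maximum coverage takes superlinear space even with $n^{o(1)}$ passes (Corollary~\ref{cor:budget}).

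The main proof uses facilities at many scales of cost. An expensive facility covers many clients, and its set of clients encodes a string far too long for it to broadcast. Cheaper and more numerous facilities hold a probabilistically checkable proof about such strings. This alone gives Theorem~\ref{thm:quadratic}. It cannot give the factor $\as$, because a solution may ignore the strings and still profit from the consistency of the proof. We therefore use a long sequence of scales. Every facility carries a string of its own, holds part of the proofs for all more expensive scales, and checks those proofs. A facility avoids overlap with a more expensive one by predicting what that one covers. In a no-instance it can almost never do so for two different scales at once, and then no solution covers noticeably more clients than independent random sets would.

A second difficulty is that each distance is known to both of its endpoints. We give every scale its own instance of multiparty set disjointness and change one scale at a time. Once the other scales are fixed, the nodes can be divided among the players so that no distance between different players' nodes depends on the input.

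\paragraph{Earlier work.}
The closest lower bounds we know are for streaming maximum coverage. McGregor and Vu~\cite{MV} use multiparty disjointness to show hardness of beating $1-1/e$, and Assadi~\cite{Assadi} treats ratios near $1$. For a fixed ratio these bounds are at most linear in the number of sets, which is less than one broadcast round transmits. The lower bound for MFL in the $k$-machine model~\cite{BIPP} likewise rests on a linear amount of information. Disjointness is a standard source of broadcast lower bounds~\cite{DKO}, and Efron et al.~\cite{EGK} use its multiparty version for distributed hardness of approximation. Our gadget is a sequential variant of the partition systems of Feige~\cite{Feige}, our verifier is a weak form of the decodable PCPs of Dinur and Harsha~\cite{DH}, and the step from coverage to MFL is that of Guha and Khuller~\cite{GK}. The upper bound is assembled from familiar ingredients, which are credited in Section~\ref{sec:upper}.

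\subsection{Technical Preliminaries}

\paragraph{The MFL problem.}
The input is a metric space $(V,d)$ with $|V|=n$ and an opening cost $f_i$ for each $i\in V$. Opening costs and distances between distinct points are positive integers of $O(\log n)$ bits. Node $i$ initially knows $f_i$ and $d(i,j)$ for all $j$. The goal is to open a nonempty set $S\subseteq V$ minimizing
$\cost(S)=\sum_{i\in S}f_i+\sum_{j\in V}d(j,S)$.
At the end, each node must know whether it is open.

\paragraph{Communication cost.}
An algorithm has \textit{communication cost} $B=B(n)$ if the following holds for every constant $t$ and every partition of $V$ among $t$ players. The players, each knowing the inputs of its own nodes, can simulate the algorithm and all learn $S$ using shared randomness and $O(B)$ bits written on a common blackboard. All bounds are worst-case. There are three examples.
\begin{itemize}
\item An $R$-round broadcast congested clique algorithm has cost $Rn\log n$.
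\item An $R$-round congested clique algorithm that sends $M$ messages in total has cost $(R+M)\log n+n$.
\item A streaming algorithm that makes $R$ passes with $M$ bits of memory has cost $RM+n$. Here the stream lists the inputs of the nodes in an adversarial order, and the players hand the memory to one another.
\end{itemize}

\paragraph{The metric of a set system.}
Given a set system, create a \textit{set node} for each set and an \textit{element node} for each element. A set node and an element node are at distance $1$ if the set contains the element, and at distance $3$ otherwise. Distinct nodes of the same kind are at distance $2$. This is a metric.

\paragraph{Set disjointness.}
There are $t$ players, and player $p$ holds a subset $X_p$ of a universe $U$. The input $X=(X_1,\dots,X_t)$ is \textit{intersecting} if all the sets have a common element, and \textit{disjoint} if they are pairwise disjoint.

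\begin{proposition}[\cite{BJKS}]\label{prop:disj}
For every constant $t\ge2$, a randomized blackboard protocol that distinguishes intersecting from disjoint inputs with probability $2/3$ uses $\Omega(|U|)$ bits.
\end{proposition}

\paragraph{PCPs of proximity and parallel repetition.}
We use two results from the theory of probabilistically checkable proofs. Both are unconditional. A bit string is \textit{$\xi$-far} from a set if it differs from each member in at least a $\xi$ fraction of its positions.

\begin{proposition}[\cite{Dinur,BS}; see also \cite{Mie}]\label{prop:pcpp}
Let $\Psi$ be a satisfiable Boolean circuit of size $z$. There is a 3-CNF formula, over the inputs of $\Psi$ and auxiliary variables, such that every input accepted by $\Psi$ extends to a satisfying assignment. The formula can be chosen to have either one of the following properties.
\begin{itemize}
\item[(a)] It has $\poly(z)$ clauses. For every $\xi$, every extension of an input that is $\xi$-far from the accepted inputs violates at least a $\rho\xi$ fraction of the clauses. Here $\rho\in(0,1]$ is an absolute constant.
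\item[(b)] For a constant $\xi>0$ fixed in advance, it has $z\cdot\poly(\log z)$ clauses, and every extension of an input that is $\xi$-far from the accepted inputs violates a constant fraction of the clauses.
\end{itemize}
\end{proposition}

\begin{proposition}[\cite{Raz,Holenstein}]\label{prop:rep}
Suppose that a two-prover one-round game has value at most $1-\xi$ and that the two answers have $b$ bits in total. Then the provers win all of $h$ independent parallel copies with probability at most $\exp(-\Omega(\xi^3h/b))$.
\end{proposition}

\paragraph{General Notation.}
We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Logarithms have base $2$. The abbreviation w.h.p.\ means with probability at least $1-1/n$.

\section{Beating \texorpdfstring{$\as$}{alpha*} Requires \texorpdfstring{$n^{\Omega(1)}$}{Polynomially Many} Rounds}
\label{sec:main}

The construction has four steps. First we build a two-prover game about a single disjointness input. If the input is disjoint, provers who agree with each other cannot predict an encoding of it. Second, we build a gadget in which correct predictions produce disjoint sets. Third, we combine $k$ games into a weighted set system with $k$ levels. Fourth, we turn the set system into an MFL instance. A hybrid argument over the levels then gives the theorem.

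\subsection{The Verification Game}
\label{sub:game}

Let $g$ be a large constant power of two, to be fixed in Lemma~\ref{lemma:sound}. Put
\[
t=4g,\qquad s=\log t,\qquad u=g^6,
\]
and identify the alphabet $\Sigma=\{0,1\}^s$ with the field of $t$ elements. Consider $t$-player disjointness on the universe $[m]\times[L]$, where $L\ge2$ and $m\le 2^L$. We write $X_p[r]\in\{0,1\}^L$ for row $r$ of the set $X_p$.

\paragraph{Tables.}
Let $\mathbb F$ be the smallest extension field of $\Sigma$ with at least $2Lt$ elements, and let $P=\mathbb F^2$. View a pair $(r,x)\in[m]\times\{0,1\}^L$ as the list of $2L$ binary coefficients of a polynomial $Q$. Define $\Enc(r,x)\in\Sigma^P$ by
\[
\Enc(r,x)_{(y,z)}=\mathrm{Tr}_{\mathbb F/\Sigma}\bigl(z\,Q(y)\bigr).
\]
Encodings of distinct pairs agree in at most a $2L/|\mathbb F|+1/t\le 2/t$ fraction of the positions.

A \textit{cell} is a pair $(p,i)\in[t]\times P$, and we say that it \textit{belongs} to player $p$. A \textit{table} assigns a symbol of $\Sigma$ to each cell. Two kinds of tables matter.
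\begin{itemize}
\item A table is \textit{valid} if it is $(p,i)\mapsto\Enc(r,x_p)_i$, for a single $r\in[m]$ and vectors $x_1,\dots,x_t$ that have a $1$ in a common coordinate.
\item An \textit{$X$-table} is a table $(p,i)\mapsto\Enc(r_p,X_p[r_p])_i$, for arbitrary rows $r_1,\dots,r_t$.
\end{itemize}

\begin{lemma}\label{lemma:tables}
If $X$ is intersecting, then some $X$-table with $r_1=\dots=r_t$ is valid. If $X$ is disjoint, then an $X$-table and a valid table agree on at most a $3/t$ fraction of the cells.
\end{lemma}
\begin{proof}
For the first claim, take the row of the common element. For the second, suppose that $(r_p,X_p[r_p])=(r,x_p)$ holds for two players. Then their sets intersect in row $r$, which is impossible. So it holds for at most one player, and the two tables agree on at most a $2/t$ fraction of the cells of every other player. \qed
\end{proof}

\paragraph{Checks.}
The encoding is injective and linear over $\mathrm{GF}(2)$, so a circuit of size $\poly(L)$ recognizes the valid tables. Apply Proposition~\ref{prop:pcpp}(a) to this circuit. We introduce the following \textit{variables}, all with values in $\Sigma$: each cell $v$, a \textit{twin} $v'$ of each cell, and one variable for each auxiliary bit of the formula. The formula reads its input bits from the twins, and it reads an auxiliary bit from the first bit of the corresponding variable.

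A \textit{check} consists of a clause and a cell $v$. It lists five variables: the three that the clause reads (possibly with repetitions), $v'$, and $v$. An \textit{answer} to the check is an assignment to these variables that satisfies the clause and gives $v$ and $v'$ equal values. Every check has an answer. Every valid table extends to an assignment of all variables that satisfies all checks. The variables and checks do not depend on $X$.

In the \textit{basic game}, the first prover receives a uniformly random check and returns an answer to it. The second prover receives a uniformly random one of the five listed variables and returns a symbol. The provers \textit{agree} if they give this variable the same value. The second prover's variable is a cell with probability exactly $1/5$, and it is then a uniformly random cell. Given a table $Z$, a \textit{hit} occurs if this variable is a cell $v$ and the second prover returns $Z(v)$.

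\begin{lemma}\label{lemma:basic}
Let $X$ be disjoint and let $Z$ be an $X$-table. For all strategies in the basic game, even with shared randomness,
\[
\Pr[\text{hit}]\le \frac1t+\frac{2s}{\rho}\Pr[\text{the provers disagree}].
\]
\end{lemma}
\begin{proof}
The inequality is linear, so we may assume that the strategies are deterministic. The second strategy is then an assignment $W$ to the variables. Let $\xi$ be the probability of disagreement. On a check that $W$ fails, the provers disagree with probability at least $1/5$. Hence $W$ violates at most a $5\xi$ fraction of the clauses, and at most a $5\xi$ fraction of the cells differ from their twins.

By Proposition~\ref{prop:pcpp}(a), the values of the twins differ from some valid table in at most a $5\xi/\rho$ fraction of the bits, and so in at most a $5s\xi/\rho$ fraction of the cells. By Lemma~\ref{lemma:tables}, $W$ agrees with $Z$ on at most a $3/t+5\xi+5s\xi/\rho$ fraction of the cells. The probability of a hit is one fifth of the fraction of such cells. \qed
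\end{proof}

\paragraph{Probes and questions.}
We now play $u$ copies in parallel. Let $\nu$ be the distribution of the second prover's variable. A \textit{probe} is a pair $(j,\mathbf v)$ drawn as follows. The index $j\in[u]$ is uniform, $v_j$ is a uniformly random cell, and the other entries of $\mathbf v=(v_1,\dots,v_u)$ are drawn independently from $\nu$. We call $v_j$ the \textit{target} of the probe.

A \textit{question for $\mathbf v$} is a tuple $q$ of $u$ independent checks. Its $i$th check is distributed as the first prover's check, given that the second prover receives $v_i$. An \textit{answer} $\omega$ to $q$ is a tuple of answers to its checks. We write $\omega|_{\mathbf v}\in\Sigma^u$ for the tuple whose $i$th entry is the value that the $i$th answer gives to $v_i$.

There is an integer $C$, depending only on $g$, such that there are at most $L^C$ probes and at most $L^C$ questions. Each question has $O(1)$ answers.

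\begin{lemma}\label{lemma:sound}
For every $\delta>0$ there is a choice of $g$, independent of $m$ and $L$, with the following property. Let $X$ be disjoint and let $Z$ be an $X$-table. Draw a probe $(j,\mathbf v)$ and two independent questions $q,q'$ for $\mathbf v$. Then for any two maps $\omega,\omega'$ from questions to answers,
\[
\Pr\Bigl[\omega(q)|_{\mathbf v}=\omega'(q')|_{\mathbf v}\ \text{ and the $j$th entry of this tuple is } Z(v_j)\Bigr]\le\delta .
\]
\end{lemma}
\begin{proof}
Consider $u$ parallel copies of the basic game. The first prover plays $\omega$. The second prover, on receiving $\mathbf v$, privately draws $q'$ and returns $\omega'(q')|_{\mathbf v}$. The experiment in the lemma is this game together with a uniform index $j$, conditioned on the event that $v_j$ is a cell. That event has probability $1/5$. Put $\theta=\delta/10$, and let $\mathcal A$ be the event that the provers agree in all copies and at least $\theta u$ copies have a hit. The probability in the lemma is at most $5(\theta+\Pr[\mathcal A])$. It remains to show that $\Pr[\mathcal A]\le\theta$.

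Let the \textit{block game} consist of $g$ copies of the basic game. It is won if the provers agree in all copies and at least one copy has a hit. Suppose that some strategies win it with probability $1-\xi$. Choose one copy at random and draw the questions of the other copies with shared randomness. This gives strategies for the basic game that disagree with probability at most $\xi$ and hit with probability at least $(1-\xi)/g$. By Lemma~\ref{lemma:basic},
\[
\frac{1-\xi}{g}\le\frac1{4g}+\frac{2s\xi}{\rho},
\]
and so $\xi\ge\rho/(8sg)$. The answers in the block game have at most $6sg$ bits. By Proposition~\ref{prop:rep}, all of $g^5$ parallel block games are won with probability at most $\exp(-\Omega(g/s^4))$.

Now partition the $u$ copies uniformly at random into $g^5$ blocks of size $g$. For any outcome in $\mathcal A$, some block has no hit with probability at most $g^5(1-\theta)^g$, which is at most $1/2$ for large $g$. So for some fixed partition, all the block games are won with probability at least $\Pr[\mathcal A]/2$. Therefore $\Pr[\mathcal A]\le2\exp(-\Omega(g/s^4))$. Since $s=\log(4g)$, this is at most $\theta$ for large $g$. \qed
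\end{proof}

\subsection{The Sequential Partition Gadget}
\label{sub:gadget}

Fix $\eta\le1/10$ such that $1/\eta$ is an integer, and put
\[
K=\eta^{-2},\qquad k=(1-\eta)K,\qquad \pi_a=\frac1{K-a+1}\quad\text{for } a\in[k].
\]
Note that $\pi_a<\eta$. Let $\Lambda_1,\dots,\Lambda_k$ be finite sets of labels. The gadget is a probability space of independent bits $Y_{a,\sigma}$, one for each $a\in[k]$ and $\sigma\in\Lambda_a$, with $\Pr[Y_{a,\sigma}=1]=\pi_a$.

A \textit{word} is a sequence $(\sigma_1,\dots,\sigma_c)$ with $c\in[k]$ and $\sigma_a\in\Lambda_a$. Its \textit{head} is the bit $Y_{c,\sigma_c}$, and its \textit{tails} are the bits $Y_{a,\sigma_a}$ for $a<c$. The word \textit{covers} the outcomes in which its head is $1$ and all its tails are $0$. These outcomes have probability
\begin{equation}\label{eq:measure}
\pi_c\prod_{a<c}(1-\pi_a)=\frac1K .
\end{equation}
A word depends on the labels of earlier levels but not on those of later levels. This will let an expensive facility be ignorant of the inputs of cheaper ones.

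\begin{lemma}\label{lemma:gadget}
(i) The $k$ prefixes of a word of length $k$ together cover probability $1-\eta$.
(ii) Consider a list of $M$ words in which each word has at most one tail that is the head of a word in the list. Then the uncovered probability is at least $\exp\bigl(-M/((1-\eta)^2K)\bigr)$.
\end{lemma}
\begin{proof}
The prefixes cover disjoint events, so (i) follows from (\ref{eq:measure}).

For (ii), expose all bits that are not heads of words in the list. Call a word \textit{alive} if all its exposed tails are $0$. If the heads of all alive words are $0$, then the outcome is uncovered. Given the exposed bits, this has probability at least the product of $1-\pi_c$ over the alive words, where $c$ is the length of the word. (Repeated heads only increase the probability.) By Jensen's inequality, the uncovered probability is at least
\[
\exp\Bigl(-\sum_{\text{words}}\Pr[\text{alive}]\cdot\ln\frac1{1-\pi_c}\Bigr).
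\]
At most one tail of a word is unexposed, so $\Pr[\text{alive}]\le(1-\eta)^{-1}\prod_{a<c}(1-\pi_a)$. Also $\ln\frac1{1-\pi_c}\le\pi_c/(1-\eta)$. By (\ref{eq:measure}), each term of the sum is at most $1/((1-\eta)^2K)$. \qed
\end{proof}

\subsection{A Set System with Many Scales}
\label{sub:system}

\paragraph{Parameters.}
Put $H=K/\eta^2$ and $\delta=\eta/(kH)^3$. Fix $g$ by Lemma~\ref{lemma:sound}, which also fixes $t$, $u$, $\Sigma$ and $C$. These constants, and those hidden by the $O$-notation in the rest of this section, depend only on $\eta$. For a large integer $\ell$ and each $a\in[k]$, let
\[
J=k(C+1)^k,\qquad L_a=\ell^{(C+1)^{a-1}},\qquad m_a=\ell^{J+1}/L_a .
\]
Then $m_a\le2^{L_a}$, and
\begin{equation}\label{eq:scales}
\prod_{a<c}L_a^{C}=L_c/\ell\qquad\text{for all } c\in[k].
\end{equation}
Level $a$ has its own $t$-player disjointness input $X^a$ on the universe $[m_a]\times[L_a]$, and its own game from Section~\ref{sub:game}. All $k$ universes have size $\ell^{J+1}$.

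\paragraph{Points.}
A \textit{test} is drawn as follows. Independently for each level $a$, draw a probe $(j_a,\mathbf v_a)$ of the level-$a$ game, and then independent questions $q_{a,a+1},\dots,q_{a,k}$ for $\mathbf v_a$. We denote the target of this probe by $(p_a,i_a)$. The question $q_{a,c}$ concerns level $a$ and will be put to level $c$.

A \textit{point} is a test together with an independent outcome of the gadget, whose label sets are $\Lambda_b=\Sigma\times(\Sigma^u)^{b-1}$. The points form a probability space $\mathcal P$ that does not depend on the inputs. It has $O(\prod_a L_a^{Ck})=O(\ell^J)$ points.

\paragraph{Sets.}
A \textit{slot} of level $c$ is a tuple $(p,q_1,\dots,q_{c-1})$, where $p$ is a player and $q_a$ is a question of the level-$a$ game. A test \textit{selects} one slot at each level $c$, namely $(p_c,q_{1,c},\dots,q_{c-1,c})$. We keep only the slots that are selected with positive probability.

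The slot $(p,q_1,\dots,q_{c-1})$ contains one set $F$ for each choice of a row $r\in[m_c]$ and of answers $\omega_1,\dots,\omega_{c-1}$ to $q_1,\dots,q_{c-1}$. The \textit{weight} of $F$ is
\[
w(F)=\frac1K\Pr[\text{the slot of $F$ is selected}].
\]
In a test that selects its slot, $F$ \textit{spells} the word $(\sigma_1,\dots,\sigma_c)$ given by
\[
\sigma_b=\bigl(y_b,\ \omega_1|_{\mathbf v_1},\dots,\omega_{b-1}|_{\mathbf v_{b-1}}\bigr),
\qquad
y_b=\begin{cases}
\text{the $j_b$th entry of }\omega_b|_{\mathbf v_b}&\text{if } b<c,\\[2pt]
\Enc(r,X^c_p[r])_{i_c}&\text{if } b=c.
\end{cases}
\]
The set $F$ consists of the points whose test selects the slot of $F$ and whose gadget outcome is covered by the word that $F$ spells. Thus the head of $F$ contains a symbol of the actual input of its level, and its tails are predictions of the heads at earlier levels.

Let $\mathcal S$ be the indexed family of all these sets. By (\ref{eq:scales}), level $c$ has $O(m_cL_c/\ell)$ sets, so $|\mathcal S|=O(\ell^J)$. This is smaller than each universe by a factor of order $\ell$, which is the source of the superlinear bound. The following property is immediate from the definition.

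\begin{lemma}\label{lemma:local}
The indices and weights of the sets do not depend on the inputs. Whether a point lies in a set $F$ can depend on $X^a$ only if $F$ has level $a$ and the point's level-$a$ target belongs to the player $p$ of the slot of $F$. In that case it depends on $X^a$ only through $X^a_p$.
\end{lemma}

\begin{lemma}\label{lemma:yes}
If $X^1,\dots,X^k$ are all intersecting, then some family of total weight at most $1$ covers probability $1-\eta$.
\end{lemma}
\begin{proof}
For each $a$, Lemma~\ref{lemma:tables} gives a row $r_a$ whose $X^a$-table is valid. Extend this table to an assignment $W_a$ that satisfies all checks. From each slot of level $c$, take the set with row $r_c$ whose answers are read from $W_1,\dots,W_{c-1}$. Each level contributes weight $1/K$, so the total is $k/K\le1$.

Fix a test. Every chosen set in a selected slot of level at least $b$ spells the same label $\sigma_b$, namely $W_b(p_b,i_b)$ followed by the values of $W_a$ on $\mathbf v_a$ for $a<b$. So the $k$ words spelled are the prefixes of one word, and Lemma~\ref{lemma:gadget}(i) applies. \qed
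\end{proof}

\begin{lemma}\label{lemma:no}
If $X^1,\dots,X^k$ are all disjoint, then every family $\mathcal I\subseteq\mathcal S$ of total weight $\beta$ leaves probability at least $e^{-\beta}-3\eta$ uncovered.
\end{lemma}
\begin{proof}
We may assume $\beta\le1/\eta$, since otherwise the bound is negative. For a random test, let $M$ be the number of members of $\mathcal I$ that lie in selected slots. Then $\E[M]=K\beta$. Call the test \textit{crowded} if $M>H$. By Markov's inequality this has probability at most $K\beta/H\le\eta$.

Call the test \textit{lucky} if it is not crowded and one of its $M$ words has two tails that are heads of words among these $M$. We claim that a test is lucky with probability at most $\eta$.

For each slot, fix a list of $H$ of its sets, with repetitions allowed. If the slot has at most $H$ members of $\mathcal I$, let the list include all of them. Fix levels $a<b<c$ and three positions in $[H]$. Let $F_a,F_b,F_c$ be the sets at these positions in the lists of the selected slots of levels $a,b,c$. Consider the event $\mathcal B$ that the heads of $F_a$ and $F_b$ are both tails of $F_c$. In every lucky test, $\mathcal B$ holds for one of the at most $(kH)^3$ choices of levels and positions. So it suffices to show that $\Pr[\mathcal B]\le\delta$.

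Condition on the probes and questions of all games other than that of level $a$. The remaining randomness is the probe $(j_a,\mathbf v_a)$ and its questions, and their distribution is unchanged. The three sets depend on them as follows.
\begin{itemize}
\item The set $F_a$ depends only on $p_a$. Let $r_p$ be its row when $p_a=p$. The rows $r_1,\dots,r_t$ define an $X^a$-table $Z$, and the first component of the last label of $F_a$ is $Z(p_a,i_a)$.
\item The set $F_b$ depends only on $q_{a,b}$. So its answer to that question has the form $\omega'(q_{a,b})$.
\item The set $F_c$ depends only on $q_{a,c}$. So its answer to that question has the form $\omega(q_{a,c})$.
\end{itemize}
If the head of $F_b$ is a tail of $F_c$, then the two sets spell the same label $\sigma_b$. Since $a<b$, this gives $\omega(q_{a,c})|_{\mathbf v_a}=\omega'(q_{a,b})|_{\mathbf v_a}$. If the head of $F_a$ is also a tail of $F_c$, then the $j_a$th entry of this tuple is $Z(p_a,i_a)$. By Lemma~\ref{lemma:sound}, $\Pr[\mathcal B]\le\delta$. This proves the claim.

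Lemma~\ref{lemma:gadget}(ii) applies to every test that is neither crowded nor lucky. By Jensen's inequality, the uncovered probability is at least
\[
\E\Bigl[\exp\Bigl(-\frac{M}{(1-\eta)^2K}\Bigr)\Bigr]-2\eta
\ \ge\ \exp\Bigl(-\frac{\beta}{(1-\eta)^2}\Bigr)-2\eta
\ \ge\ e^{-\beta}-3\eta .
\]
The last step uses $e^{-\beta}-e^{-(1+x)\beta}\le x\beta e^{-\beta}\le x/e$, with $x=(1-\eta)^{-2}-1\le e\eta$. \qed
\end{proof}

\subsection{From the Set System to MFL}
\label{sub:mfl}

Given a large $n$, choose $\ell=\Theta(n^{1/J})$ such that $|\mathcal P|$ and $|\mathcal S|$ are at most $\eta n/2$. Put $N=n-|\mathcal S|$, so that $|\mathcal P|,|\mathcal S|\le\eta N$. Replace each point of probability $x$ by $\lfloor Nx\rfloor$ or $\lceil Nx\rceil$ elements, in a fixed way that gives $N$ elements in all. The fraction of elements in any event differs from the probability of that event by at most $\eta$.

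The MFL instance is the metric of this set system, and it has $n$ nodes. Put $\gamma=\as-1=2e^{-\as}$. A set node $F$ has opening cost $\lceil\gamma N w(F)\rceil$, and an element node has opening cost $3n$.

\begin{lemma}\label{lemma:gap}
If all the $X^a$ are intersecting, then the optimum is at most $(\as+7\eta)N$. If all of them are disjoint, then it is at least $(\as^2-8\eta)N$.
\end{lemma}
\begin{proof}
In the first case, open the family of Lemma~\ref{lemma:yes}. Opening it costs at most $\gamma N+|\mathcal S|$. The set nodes pay at most $2|\mathcal S|$ to connect. At most $2\eta N$ elements are uncovered, so the element nodes pay at most $(1+4\eta)N$. The total is at most $(\gamma+1+7\eta)N$.

In the second case, a solution that opens an element node costs at least $3n>\as^2N$. By Lemma~\ref{lemma:no}, a solution that opens only set nodes, of total weight $\beta$, costs at least
\[
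\bigl(\gamma\beta+1+2(e^{-\beta}-4\eta)\bigr)N .
\]
The convex function $\gamma\beta+1+2e^{-\beta}$ has its minimum where $2e^{-\beta}=\gamma$, that is, at $\beta=\as$. Its value there is $\gamma\as+1+\gamma=\as^2$. \qed
\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a $c>0$ such that every randomized algorithm that computes an $(\as-\eps)$-approximation to MFL with probability at least $2/3$ has communication cost $\Omega(n^{1+c})$. In particular, it needs $\Omega(n^c/\log n)$ rounds of the broadcast congested clique. This holds with unlimited local computation, distances in $\{1,2,3\}$, and opening costs in $[3n]$.
\end{theorem}
\begin{proof}
Choose $\eta$ such that $(\as-\eps)(\as+7\eta)<\as^2-8\eta$. Run the algorithm on the instance built from $X^1,\dots,X^k$, and say that it \textit{accepts} if it returns a solution of cost less than $(\as^2-8\eta)N$. By Lemma~\ref{lemma:gap}, it accepts with probability at least $2/3$ if all the inputs are intersecting, and never if all are disjoint. Let $B$ be its communication cost.

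\textit{Simulating one level.} Fix a level $a$ and fix the inputs of all other levels. Give player $p$ the level-$a$ set nodes whose slot has player $p$, and the element nodes whose level-$a$ target belongs to $p$. Give all other set nodes to player $1$. By Lemma~\ref{lemma:local}, a distance that depends on $X^a$ joins two nodes of the same player $p$ and is determined by $X^a_p$. So each player knows the complete input of each of its nodes. The players simulate the algorithm, and then each announces the total cost paid by its nodes. In this way they decide acceptance with at most $B'=O(B+\log n)$ bits.

\textit{Hard distributions.} Identify all $k$ universes with one set of size $\ell^{J+1}$. Consider the following finite zero-sum game. One side picks a deterministic protocol $\Pi$ with at most $B'$ bits and output in $\{0,1\}$. The other picks an intersecting input $X$ and a disjoint input $X'$. The payoff to the first side is $\Pi(X)-\Pi(X')$.

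Suppose that the value of this game is less than $2/(3k)$. By the minimax theorem, there are distributions $\mu_1$ on intersecting inputs and $\mu_0$ on disjoint inputs such that $\E_{\mu_1}[\Pi]-\E_{\mu_0}[\Pi]<2/(3k)$ for every such $\Pi$. Let $A_a$ be the acceptance probability when $X^1,\dots,X^a$ are drawn from $\mu_1$ and the other inputs from $\mu_0$, all independently. Then $A_0=0$ and $A_k\ge2/3$, so $A_a-A_{a-1}\ge2/(3k)$ for some $a$. By averaging, we can fix the other levels' inputs and all random bits so that the difference remains at least $2/(3k)$. The simulation of level $a$ is then a deterministic protocol that contradicts the choice of $\mu_0$ and $\mu_1$.

So the value is at least $2/(3k)$. Hence there is a randomized protocol with $B'$ bits whose acceptance probability on every intersecting input exceeds that on every disjoint input by at least $2/(3k)$. Repeating it $O(k^2)$ times solves disjointness. By Proposition~\ref{prop:disj}, $B'=\Omega(\ell^{J+1})=\Omega(n^{1+1/J})$. The theorem follows with $c=1/J$. \qed
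\end{proof}

In \textit{budgeted maximum coverage}, sets have costs and the goal is to cover as many elements as possible within a given total cost.

\begin{corollary}\label{cor:budget}
For every $\eps>0$ there is a $c>0$ with the following property. If a streaming algorithm computes a $(1-1/e+\eps)$-approximation to budgeted maximum coverage with probability $2/3$, then the product of its passes and its space is $\Omega(n^{1+c})$. Here $n$ is the number of sets plus the number of elements, and the sets arrive whole in an adversarial order.
\end{corollary}
\begin{proof}
Use the set system of Section~\ref{sub:mfl}, with costs $\lceil Nw(F)\rceil$ and budget $(1+\eta)N$. If all the inputs are intersecting, then $(1-2\eta)N$ elements can be covered. If all are disjoint, then at most $(1-e^{-1-\eta}+4\eta)N$ can. In the simulation above, each set is known in full to one player, and each player can count how many of its elements a given solution covers. So the same proof applies for small enough $\eta$. \qed
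\end{proof}

\section{Near-Optimal Solutions Require Near-Linear Rounds}
\label{sec:quadratic}

The exponent in Theorem~\ref{thm:main} is very small. For ratios close to $1$, a single proof of near-linear length gives an almost tight bound.

\begin{theorem}\label{thm:quadratic}
There is a constant $\eps_0>0$ such that every randomized algorithm that computes a $(1+\eps_0)$-approximation to MFL with probability at least $2/3$ has communication cost at least $n^2/\poly(\log n)$. In particular, it needs $n/\poly(\log n)$ rounds of the broadcast congested clique. This holds with unlimited local computation, distances in $\{1,2,3\}$, and opening costs in $[10n]$.
\end{theorem}
\begin{proof}
We reduce from two-player disjointness on $[m]\times[m]$. In this proof, $\Enc(r,x)\in\{0,1\}^h$ is a systematic binary code for pairs $(r,x)\in[m]\times\{0,1\}^m$. We take it to have length $h=O(m)$, distance at least $\kappa h$ for a constant $\kappa>0$, and encoding circuits of size $O(m)$~\cite{Spielman}. A circuit of size $O(m)$ accepts exactly the pairs $(\Enc(r,x_1),\Enc(r,x_2))$ in which $x_1$ and $x_2$ have a common $1$. Its first $h$ input variables belong to player $1$, and the other $h$ to player $2$.

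Apply Proposition~\ref{prop:pcpp}(b) with $\xi=\kappa/4$. Choose $m=n/\poly(\log n)$ such that $h$ and the number of clauses are at most $n/64$. Then duplicate all clauses repeatedly until their number $M$ lies in $[n/64,n/32]$.

\textit{The set system.} There is one element for each clause. For each input variable $v$ and each bit $b$, there is a block $T_{v,b}$ of $\lceil M/h\rceil$ further elements. The sets come in groups.
\begin{itemize}
\item Each variable $v$ of the formula has a group of two sets, one for each value $b$. The set contains the clauses satisfied by $v=b$. If $v$ is an input variable, it also contains $T_{v,b}$.
\item Each player $p$ has a group of $m$ sets, one for each row $r$. The set contains $T_{v,1-z_v}$ for every input variable $v$ of $p$, where $z=\Enc(r,X_p[r])$.
\end{itemize}
Let $w(G)$ be the largest size of a set in the group $G$, as defined so far. It does not depend on $X$, and $\sum_Gw(G)\le11M$. For each group $G$, add $w(G)$ \textit{selector} elements that lie in exactly the sets of $G$. There are now at most $20M$ elements and $12M$ sets. Add elements that lie in every set until the total is $n$.

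Take the metric of this set system. A set node in the group $G$ has opening cost $2w(G)+2$. An element node has opening cost $10n$, so no optimal solution opens one. A closed set node pays $2$ to connect. Therefore a nonempty family of set nodes costs a fixed amount, plus $2w(G)$ for each of its members from each group $G$, plus $2$ for each uncovered element.

\textit{The optimum.} If a group has no open set, then opening one does not increase the cost, because it covers the selectors. If a group has two open sets, then closing one does not increase the cost, because at most $w(G)$ elements become uncovered. So some optimal solution opens exactly one set per group. Its cost is $\Lambda$ plus twice the number of uncovered elements, where $\Lambda=O(n)$ does not depend on $X$. Such a solution specifies an assignment to the variables and one codeword for each player.

If $X$ is intersecting, choose the row of the common element for both players, and extend the two codewords to a satisfying assignment. Every element is covered, so the optimum is $\Lambda$.

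If $X$ is disjoint, then the chosen pair of codewords is not accepted. It therefore differs from every accepted pair in at least $\kappa h$ positions, and one of two cases occurs.
\begin{itemize}
\item The assignment differs from the chosen codewords in at least $\kappa h/2$ input variables. Each of them leaves a block uncovered, for a total of at least $\kappa M/2$ elements.
\item The input part of the assignment is $(\kappa/4)$-far from the accepted pairs. Then $\Omega(M)$ clause elements are uncovered.
\end{itemize}
In both cases the optimum is $\Lambda+\Omega(n)$, which exceeds $(1+\eps_0)\Lambda$ for a suitable constant $\eps_0$.

\textit{The simulation.} Give each player the set nodes of its own group and the blocks of its own input variables, and give all other nodes to player $1$. Each player knows the inputs of its nodes. By running the algorithm and adding up the cost of its solution, the players solve disjointness. By Proposition~\ref{prop:disj}, this takes $\Omega(m^2)$ bits. \qed
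\end{proof}

\section{\texorpdfstring{$(\as+\eps)$}{(alpha*+eps)}-Approximation in \texorpdfstring{$O(\log^3n)$}{Polylogarithmic} Rounds}
\label{sec:upper}

We now show that the constant in Theorem~\ref{thm:main} cannot be increased. Let $\LP(d)$ be the value of the standard relaxation
\[
\min\Bigl\{\sum_if_iy_i+\sum_{i,j}d(i,j)x_{ij}\ :\ \sum_ix_{ij}=1\ \text{for all }j,\quad 0\le x_{ij}\le y_i\Bigr\}.
\]
Its dual maximizes $\sum_j\lambda_j$ subject to $\sum_j(\lambda_j-d(i,j))^+\le f_i$ for all $i$. We use the following rounding theorem.

\begin{proposition}[{\cite[Theorem 1.1]{HMM}}]\label{prop:round}
A deterministic polynomial-time algorithm finds, for any MFL instance, a solution of cost at most $\as\LP(d)$.
\end{proposition}

The plan is to broadcast a small set $E$ of pairs, with their distances, whose shortest-path metric $d_E$ satisfies $\LP(d_E)\le(1+O(\eps))\LP(d)$. Every node then rounds locally. We find $E$ by a cutting-plane method with a quadratic regularizer, as in~\cite{TJHA}, and we find the cuts by a parallel greedy procedure in the style of~\cite{BRS}. Client penalties are used in~\cite{HMM} to solve the same relaxation sequentially.

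\subsection{Penalties}

First compute a solution $A$ with $\cost(A)=O(\LP(d))$. For this we use the reduction of Berns et al.~\cite[Theorem 1]{BHP}, which gives an $O(1)$-approximation using only broadcasts and one ruling set. With Luby's MIS algorithm~\cite{Luby}, it takes $O(\log n)$ rounds w.h.p.

Each node $j$ broadcasts $f_j$, its nearest facility $a(j)\in A$, its distance to $a(j)$, and its distance to a fixed node $o$. Let $E_0$ consist of the pairs $(a(j),j)$ and $(o,j)$. For $a\in A$ let $C_a=\{j:a(j)=a\}$, and define
\[
R_a=\frac{f_a+2\sum_{j\in C_a}d(a,j)}{|C_a|},\qquad P_j=d(a(j),j)+R_{a(j)},\qquad W=\sum_jP_j .
\]
Then $W\le3\cost(A)=O(\LP(d))$. For $E\supseteq E_0$, let
\[
D(E)=\Bigl\{\lambda\ :\ 0\le\lambda_j\le P_j\ \text{for all }j,\quad\sum_{j:(i,j)\in E}(\lambda_j-d(i,j))^+\le f_i\ \text{for all }i\Bigr\}.
\]

\begin{lemma}\label{lemma:penalty}
$\LP(d_E)\le\max_{\lambda\in D(E)}\sum_j\lambda_j$.
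\end{lemma}
\begin{proof}
By duality, the right side is the least cost of a fractional solution that uses only pairs in $E$ and may leave demand of $j$ unserved at the price $P_j$ per unit. View such a solution in the metric $d_E$, which equals $d$ on $E$. We remove the unserved demand without increasing the cost.

Consider each $a\in A$ in turn, and let $\mu$ be the total opening within $d_E$-distance $R_a$ of $a$. If $\mu<1$, then each $j\in C_a$ has at least $1-\mu$ units of demand that are unserved or served outside this ball. These cost at least $R_a-d(a,j)$ per unit. Raise $y_a$ by $1-\mu$, and move $1-\mu$ such units of each $j\in C_a$ to $a$. The cost changes by at most
\[
(1-\mu)\Bigl(f_a-\sum_{j\in C_a}\bigl(R_a-2d(a,j)\bigr)\Bigr)=0 .
\]
Afterwards, every $j$ has total opening at least $1$ within distance $P_j$. Its unserved demand can be assigned there at no extra cost. \qed
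\end{proof}

\subsection{Finding the Pairs}

Fix $\eps\le1$. Define $\Phi(\lambda)=\sum_j(\lambda_j-\eps\lambda_j^2/P_j)$. On $D(E)$ we have $0\le\Phi\le W$ and $0\le\sum_j\lambda_j-\Phi(\lambda)\le\eps W$. Since $\Phi$ is strictly concave, it has a unique maximizer on $D(E)$. Every node can find it in polynomial time by convex quadratic programming.

Given $\lambda$ and $I\subseteq V$, let $G(I)=\sum_j(\lambda_j-d(j,I))^+$, where $d(j,\emptyset)=\infty$, and let $f(I)=\sum_{i\in I}f_i$. Call node $i$ \textit{active} if
\[
G(I\cup\{i\})-G(I)=\sum_j\bigl(\min\{\lambda_j,d(j,I)\}-d(i,j)\bigr)^+>(1+\eps)f_i .
\]
Node $i$ can evaluate this condition once the distances $d(j,I)$ have been broadcast.

\begin{algorithm}[H]
\caption{\textsc{BroadcastMFL}}\label{algo:mfl}
\begin{boxedminipage}{\textwidth}
\small
\begin{algorithmic}[1]
\STATE Compute $A$ and the penalties $P_j$; $E\leftarrow E_0$
\FOR{$\Theta(\eps^{-5}\log n)$ iterations}
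  \STATE Every node computes the maximizer $\lambda$ of $\Phi$ on $D(E)$; $I\leftarrow\emptyset$
  \FOR{the phases $\Delta=2^{\lceil\log n\rceil},\dots,4,2,1$}
    \FOR{$\Theta(\eps^{-1}\log n)$ steps}
      \STATE Each active node joins $I$ with probability $\eps/(4\Delta)$ and broadcasts its decision
      \STATE Each node $j$ broadcasts $d(j,I)$
    \ENDFOR
  \ENDFOR
  \STATE If $I\ne\emptyset$, each node $j$ broadcasts its nearest $i\in I$, and $(i,j)$ is added to $E$
\ENDFOR
\RETURN the solution of Proposition~\ref{prop:round} for the metric $d_E$
\end{algorithmic}
\end{boxedminipage}
\end{algorithm}

\begin{lemma}\label{lemma:separate}
If an iteration starts with $\sum_j\lambda_j>(1+\eps)\LP(d)+\eps W$, then for large $n$ its final set $I$ satisfies $\E[(G(I)-f(I))^+]\ge\eps^2W/4$.
\end{lemma}
\begin{proof}
Call a pair $(j,r)$ with $0\le r<\lambda_j$ an \textit{item}, and say that $i$ covers it if $d(i,j)\le r$. Then $G(I)$ is the total length of the items covered by $I$. An inactive node never becomes active again.

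We claim that throughout phase $\Delta$, every item not covered by $I$ is covered by at most $\Delta$ active nodes, and that this number is at most $\Delta/2$ when the phase ends. While an item has more than $\Delta/2$ active nodes, each step covers it with probability $\Omega(\eps)$. The nodes covering an item form a ball, and there are at most $n^2$ balls. So the claim fails with probability at most $n^{-3}$.

If the claim holds, then no node is active at the end. The vector with entries $\min\{\lambda_j,d(j,I)\}/(1+\eps)$ is then dual feasible, which gives
\[
G(I)\ge\sum_j\lambda_j-(1+\eps)\LP(d)>\eps W .
\]

Let $I'$ be the set $I$ at the first failure of the claim, or at the end if there is none. Consider a step before that time. If a node joins $I$, then each of its uncovered items is covered by no other joining node with probability at least $1-\eps/4$. So the expected increase of $G$ is at least $(1-\eps/4)(1+\eps)\ge1+\eps/2$ times the expected increase of $f$. Summing over the steps,
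\[
\E[G(I')-f(I')]\ge\frac\eps3\,\E[G(I')]\ge\frac{\eps^2W}{3}(1-n^{-3}).
\]
The lemma follows, because $G(I')\le W$ and $I'\neq I$ has probability at most $n^{-3}$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $\eps>0$, an $(\as+\eps)$-approximation to MFL can be computed w.h.p.\ in $O(\log^3n)$ rounds of the broadcast congested clique, with polynomial local computation.
\end{theorem}
\begin{proof}
Algorithm~\ref{algo:mfl} takes $O(\log^3n)$ rounds. Let $\lambda$ and $\lambda'$ be the maximizers before and after an iteration that finds the set $I$. The new pairs force $\sum_j(\lambda'_j-d(j,I))^+\le f(I)$, so $\|\lambda-\lambda'\|_1\ge(G(I)-f(I))^+$. The vector $\lambda'$ also lies in the old feasible region, where $\lambda$ is optimal. Hence $\nabla\Phi(\lambda)\cdot(\lambda'-\lambda)\le0$, and by the Cauchy--Schwarz inequality,
\[
\Phi(\lambda)-\Phi(\lambda')\ \ge\ \eps\sum_j\frac{(\lambda_j-\lambda'_j)^2}{P_j}\ \ge\ \frac{\eps}{W}\|\lambda-\lambda'\|_1^2 .
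\]
As long as the hypothesis of Lemma~\ref{lemma:separate} holds, the maximum of $\Phi$ therefore drops by at least $\eps^5W/16$ in expectation per iteration. It always lies in $[0,W]$. So from any state, the expected number of iterations until the hypothesis fails is at most $16\eps^{-5}$. Applying Markov's inequality to consecutive groups of $O(\eps^{-5})$ iterations shows that w.h.p.\ it fails in some iteration.

From then on, the maximum of $\Phi$ is at most $(1+\eps)\LP(d)+\eps W$. By Lemma~\ref{lemma:penalty}, the final set $E$ satisfies
\[
\LP(d_E)\le(1+\eps)\LP(d)+2\eps W=(1+O(\eps))\LP(d).
\]
Since $d\le d_E$, the returned solution costs at most $\as(1+O(\eps))\LP(d)$ in the true metric. Rescaling $\eps$ completes the proof. \qed
\end{proof}

\section{Conclusion}

In the broadcast congested clique, MFL with arbitrary opening costs takes polylogarithmically many rounds for every constant ratio above $\as$, and polynomially many for every constant ratio below $\as$. Unlimited local computation does not move this threshold. The exponent in Theorem~\ref{thm:main} tends to $0$ with $\eps$, while Theorem~\ref{thm:quadratic} gives exponent $1$ for ratios near $1$, and the trade-off between these ranges is open. It is also open whether the ordinary congested clique, which can move $n^2$ messages in a round, admits an approximation scheme for MFL with arbitrary opening costs in $n^{o(1)}$ rounds. By Theorem~\ref{thm:quadratic}, such a scheme would have to send nearly $n^2$ messages.

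\end{document}
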